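# Pairwise Aggregation in Multi-Class Ranking: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract** Data with $K$ ordered labels can be ranked by solving bipartite ranking problems for $m$ pairs of classes and merging the solutions with the help of unlabeled data. Clémençon, Robbiano and Vayatis analyzed one such scheme, the Kendall median. We determine, up to a factor $e^{O(K)}$, the largest fraction of the optimal volume under the ROC surface (VUS) that *any* merging rule can guarantee. Rules may be randomized, and they receive the marginal distribution and exactly AUC-optimal scoring functions. The worst case is taken over distributions with monotone likelihood ratios and class probabilities at least a fixed multiple of $1/K$. For the best choice of $m\ge K-1$ pairs, the fraction is $\Theta(\sqrt{m/K})^K/K!$. Consecutive pairs therefore stay within an exponential factor of the guarantee $1/K!$ of a random ordering, and all pairs together give $e^{O(K)}/\sqrt{K!}$. For three classes and consecutive pairs, the fraction is exactly $1/4$. For $K\ge12$, an explicit example shows that no rule can guarantee a concordance index above $1/2$, even when every pair of classes is ranked without error.

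## 1 Introduction

Relevance grades, credit ratings and stages of a disease are ordered labels. In $K$-partite ranking, one looks for a single scoring function that sorts observations according to such labels. Good algorithms exist for two classes, so it is tempting to run one of them on several pairs of classes and combine the results.

Decompositions of this kind were studied in [FHV09] and [QMLC10]. The article [CRV], whose journal version is [CRV13], gives them a statistical foundation. It characterizes optimal scoring functions under a monotone likelihood ratio condition and measures accuracy by the VUS of [Scu96]. It then proposes to solve the $K-1$ problems given by consecutive labels, and to compute a Kendall median of the solutions on an unlabeled sample. Its Theorem 54 states, for three classes, that this procedure is consistent when the class distributions are mutually absolutely continuous and all likelihood ratios induce the same strict order. The authors add that all $K(K-1)/2$ pairs could be used instead.

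Other work asks when pairwise rankers can be represented by one function [WB11], describes optimal scores for pairwise losses [UL15], or optimizes the ROC surface directly [CR15]. It is also well known that a model trained on two classes may be unreliable on a third; see [FHV09]. We are not aware of published work that quantifies the loss this forces on every method of aggregation.

We quantify it here. Suppose that the first stage is solved exactly and that the second stage has unlimited unlabeled data and computing time. Let $\rho$ be the largest fraction of the optimal VUS that can then be guaranteed in expectation. A random ordering guarantees $1/K!$, so we measure the gain per class by $(K!\rho)^{1/K}$. Lossless aggregation would have gain about $K/e$. Our main result is that, under monotone likelihood ratios and with class probabilities at least a fixed multiple of $1/K$,

$$\text{the best gain obtainable from } m\ge K-1 \text{ pairs is of order } \sqrt{m/K}.$$

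The upper bound holds for every set of $m$ pairs. The matching rule compares nearby labels. It serves to show that the bound is sharp and is not a practical algorithm. We also obtain two exact values: $\rho=1/4$ for three classes and consecutive pairs, and a best guaranteed concordance index of $1/2$ for $K\ge12$ and all pairs.

The proofs connect aggregation with *reverse-free* families of permutations, introduced in [FKMS10]. In such a family, no two members carry the same two symbols, in opposite order, at the same two positions. Cibulka [Cib13] proved that the largest reverse-free family on $K$ symbols has size $K^{K/2}e^{O(K)}$, and this is the closest earlier result in substance. Once the connection is made, his projective-plane construction gives the order of our upper bound for all pairs. Our counting lemma extends his upper bound to the case where some pairs of positions are unconstrained. The new ingredients are the connection itself, a construction for arbitrary sets of pairs, a rule that handles overlapping classes, and the concordance example.

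Section 2 defines aggregation rules and their guarantee. Section 3 gives the impossibility results. Section 4 describes the matching rule and states the main theorem. Proofs are collected in the Appendix.

## 2 Background and Preliminaries

### 2.1 Probabilistic setup

Let $K\ge3$ and $[K]=\{1,\dots,K\}$, and let $(X,Y)$ take values in $\mathcal X\times[K]$. Only the measurable structure of $\mathcal X$ matters, so we take $\mathcal X=[0,1)$; any uncountable standard Borel space would do. Let $p_k=\mathbb P\{Y=k\}>0$, let $F_k$ be the law of $X$ given $Y=k$, and let $\mu=\sum_kp_kF_k$. We also set

$$\lambda=\sum_kF_k,\qquad \phi_k=\frac{dF_k}{d\lambda},$$

with versions such that $\phi_k\ge0$ and $\sum_k\phi_k=1$ everywhere. The measure $\lambda$ has mass $K$ and the same null sets as $\mu$. Fix $\kappa\in(0,1]$.

**Assumption 1.** (Monotone likelihood ratios) *There is a Borel function $s^*:\mathcal X\to\mathbb R$ such that*
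$$\phi_l(x)\phi_k(x')\le\phi_k(x)\phi_l(x')\quad\text{whenever } k<l \text{ and } s^*(x)\le s^*(x').\tag{1}$$

**Assumption 2.** (No rare class) *For every $k$, $p_k\ge\kappa/K$.*

Assumption 1 is the condition of [CRV, Proposition 22], written without quotients. As in that article, it allows classes with disjoint supports.

### 2.2 Performance criteria

A *scoring function* is a Borel map $s:\mathcal X\to\mathbb R$. A *randomized* scoring function $s(x,u)$ also depends on a uniform seed $u\in[0,1]$, drawn afresh for each observation. Observations are ranked by increasing score, and ties are broken by further independent uniform variables.

Let $X_k\sim F_k$, $k\in[K]$, be independent. We define:

- $\mathrm{VUS}(s)$, the probability that $X_1,\dots,X_K$ are ranked in this order;
- $\mathrm{AUC}_{kl}(s)$, for $k<l$, the probability that $X_k$ is ranked below $X_l$;
- the *concordance index* $\mathrm{CI}(s)=\binom K2^{-1}\sum_{k<l}\mathrm{AUC}_{kl}(s)$, which we use only for equiprobable classes.

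A star denotes the supremum over all randomized $s$. A constant function has VUS $1/K!$ and concordance index $1/2$.

Put $\Delta_{kl}(x,x')=\phi_k(x)\phi_l(x')-\phi_l(x)\phi_k(x')$. For a scoring function $s$, symmetrization gives

$$\mathrm{AUC}_{kl}(s)=\frac12+\frac14\iint\Delta_{kl}(x,x')\,\mathrm{sign}\big(s(x')-s(x)\big)\,\lambda(dx)\lambda(dx').$$

The integrand equals $|\Delta_{kl}|$ when $s=\phi_l/(\phi_k+\phi_l)$. Hence every scoring function $s_{kl}$ that maximizes $\mathrm{AUC}_{kl}$ satisfies

$$s_{kl}(x)<s_{kl}(x')\quad\text{for almost every }(x,x')\text{ with }\Delta_{kl}(x,x')>0.\tag{2}$$

### 2.3 Aggregation rules

Let $E$ be a fixed set of pairs $(k,l)$ with $1\le k<l\le K$. The main examples are

$$E_d=\{(k,l):0<l-k<d\},\qquad 2\le d\le K.$$

The set $E_2$ consists of the consecutive pairs, and $E_K$ of all pairs.

**Definition 2.1.** (Aggregation rule) *An aggregation rule for $E$ receives $\mu$, $(p_k)_{k\in[K]}$ and scoring functions $(s_{kl})_{(k,l)\in E}$. It returns a randomized scoring function $\widehat s$, which it may itself draw at random.*

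This covers Kendall medians, averages of scores or ranks, and any other method whose second stage uses only the $s_{kl}$ and unlabeled observations.

**Definition 2.2.** (Guarantee and gain) *We set*
$$\rho_\kappa(E)=\sup_{\text{rules}}\ \inf\ \frac{\mathbb E\,\mathrm{VUS}(\widehat s)}{\mathrm{VUS}^*},\qquad\Gamma_\kappa(E)=\big(K!\,\rho_\kappa(E)\big)^{1/K}.$$
*The infimum is over all distributions satisfying Assumptions 1 and 2, and all inputs with $\mathrm{AUC}_{kl}(s_{kl})=\mathrm{AUC}_{kl}^*$ for every $(k,l)\in E$.*

A rule may ignore some of its inputs, so both quantities are nondecreasing in $E$.

## 3 The limits of pairwise aggregation

### 3.1 Indistinguishable distributions

Cut $\mathcal X$ into the cells $I_i=[(i-1)/K,i/K)$. For a permutation $\pi$ of $[K]$, let $P_\pi$ be the distribution with $p_k=1/K$ and $F_k$ uniform on $I_{\pi(k)}$. It satisfies both assumptions, its marginal is uniform, and $\mathrm{VUS}^*=\mathrm{CI}^*=1$.

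**Definition 3.1.** (Compatible family) *A nonempty family $\mathcal F$ of permutations is $E$-compatible if there are functions $s_{kl}$, $(k,l)\in E$, constant on each cell, such that*
$$s_{kl}(I_{\pi(k)})<s_{kl}(I_{\pi(l)})\quad\text{for all }(k,l)\in E\text{ and }\pi\in\mathcal F.\tag{3}$$
*Equivalently, for each $(k,l)\in E$, the directed graph $D_{kl}$ with arcs $\pi(k)\to\pi(l)$, $\pi\in\mathcal F$, is acyclic.*

Such inputs have AUC equal to 1 under every $P_\pi$ with $\pi\in\mathcal F$. A rule that receives them must return the same output for all these distributions.

Now draw one uniform point from each cell, independently. The VUS of $s$ under $P_\pi$ is the probability that $s$ arranges these points in the order $\pi$. These $K!$ probabilities add up to 1, so

$$\rho_\kappa(E)\le1/|\mathcal F|\quad\text{for every $E$-compatible family }\mathcal F.\tag{4}$$

For instance, the identity and a 3-cycle form an $E_K$-compatible family: each $D_{kl}$ has at most two arcs, and they are not opposite. Thus $\rho_\kappa(E)\le1/2$ for all $E$ and all $K\ge3$.

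### 3.2 Volume under the ROC surface

Much larger compatible families exist, however the pairs are chosen.

**Theorem 3.2.** (Upper bound on the gain) *Every set $E$ of $m\ge K/2$ pairs admits an $E$-compatible family of size at least $K!\,\big(e(m/K+1/2)\big)^{-K/2}$. Consequently,*
$$\Gamma_\kappa(E)\le\sqrt{e\Big(\frac mK+\frac12\Big)}.$$

With all pairs, this reads $\rho_\kappa(E_K)\le(eK/2)^{K/2}/K!$. The bound is below $0.13$ for $K=10$ and below $10^{-4}$ for $K=20$.

For three classes and consecutive pairs, the case in which [CRV] states its main result, the guarantee can be computed exactly.

**Proposition 3.3.** (Three classes) *For $K=3$, we have $\rho_\kappa(E_2)=1/4$.*

### 3.3 Concordance index

The VUS counts a $K$-tuple as a failure as soon as one of its pairs is inverted. One might hope that aggregation does well for a more lenient criterion. The next result rules this out for the concordance index.

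**Theorem 3.4.** (No better than chance) *For every $K\ge12$, there is an $E_K$-compatible family $\{\pi_1,\pi_2,\pi_3,\pi_4\}$ such that every randomized scoring function $s$ satisfies*
$$\frac14\sum_{i=1}^4\mathrm{CI}_{P_{\pi_i}}(s)=\frac12.$$
*Hence the largest expected concordance index that a rule can guarantee is exactly $1/2$, even for equiprobable, separable classes and inputs of AUC 1 for all pairs.*

### 3.4 Classes with a common support

The distributions $P_\pi$ have disjoint class supports, which [CRV, Section 5] excludes. That restriction does not remove the obstruction once the inputs may have arbitrarily small AUC deficits.

**Proposition 3.5.** (Smoothing) *For every $\varepsilon>0$ and every $\pi$, there is a distribution $P_\pi^\varepsilon$ with the following properties.*

1. *The marginal is uniform and the classes are equiprobable.*
2. *The $\phi_k$ are positive, and all ratios $\phi_l/\phi_k$, $k<l$, are strictly increasing functions of a single statistic.*
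3. *For every randomized $s$, the VUS and all the AUCs are within $\varepsilon$ of their values under $P_\pi$.*

The conclusions of Theorems 3.2 and 3.4 therefore hold on these distributions, up to an error that vanishes with $\varepsilon$, for inputs of AUC at least $1-\varepsilon$.

**Remark 3.6.** (On consistency) There is no conflict with Theorem 54 of [CRV], which fixes the distribution and lets the AUC deficits tend to zero. What fails is uniformity. Apply Proposition 3.5 to the two-element family of subsection 3.1. For every $K\ge3$ and every rule, this gives a distribution with property 2, and inputs whose AUC deficits are all at most $\varepsilon$, for which the expected VUS deficit is at least $1/2-2\varepsilon$.

**Remark 3.7.** (On the scope of the bounds) The bounds concern class-versus-class rankers merged without labels. They do not cover a second stage that uses labeled data, inputs known to be calibrated probabilities, or the splits $\{Y\le k\}$ versus $\{Y>k\}$ considered in [FHV09]. Indeed, optimal rankers for these $K-1$ splits identify $P_\pi$, since one can threshold the $k$-th at its $\mu$-quantile of order $k/K$.

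## 4 A rule that attains the limit

We now show that Theorem 3.2 has the right order over all distributions allowed by Definition 2.2. Overlapping classes raise two difficulties. The benchmark $\mathrm{VUS}^*$ can lie anywhere between $1/K!$ and 1. Moreover, an optimal input is arbitrary wherever its likelihood ratio is constant.

### 4.1 Two auxiliary results

The first result assigns to each class a *core*, represented by a function with values in $[0,1]$. The cores have equal mass, they account for $\mathrm{VUS}^*$ up to an exponential factor, and ties between them are limited.

**Proposition 4.1.** (Cores) *Under Assumption 1, there are numbers $a_k>0$ and Borel functions $g_k:\mathcal X\to[0,1]$, $k\in[K]$, with $\sum_kg_k\le1$ and $\int g_k\,d\lambda=1/2$, such that:*

1. *$\phi_k\ge a_k$ on $\{g_k>0\}$;*
2. *$\mathrm{VUS}^*\le(4e^3)^K\prod_ka_k$;*
3. *if $k<l$ and $a_k+\dots+a_l>1$, then $\Delta_{kl}(x,x')>0$ whenever $g_k(x)g_l(x')>0$.*

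The second result bounds the number of labelings that agree with the inputs. Given a graph $H$ on $[n]$, call a family of permutations of $[n]$ *$H$-reverse-free* if it has no members $\pi,\pi'$ with $\pi(k)=\pi'(l)$ and $\pi(l)=\pi'(k)$ for an edge $\{k,l\}$ of $H$.

**Lemma 4.2.** (Counting) *Let $1\le n\le d$. Suppose that each vertex of $H$ is non-adjacent to at most $2\sqrt d$ vertices, itself included. Then every $H$-reverse-free family $\mathcal F$ satisfies*
$$\frac{|\mathcal F|}{n!}\le\Big(\frac{8e^3\sqrt d}{n}\Big)^n.$$

For complete $H$ and $n=d$, this is the upper bound of [Cib13], up to the constant. Our proof combines the rectangle count used there with the encoding method of Kleitman and Winston [KW82].

### 4.2 The aggregation procedure

Fix $d\in\{2,\dots,K\}$ and inputs for $E_d$. Partition $[K]$ into $\lceil K/d\rceil$ *blocks*, each made of at most $d$ consecutive labels.

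For $L\subset[K]$, let $H_L$ be the set of pairs $k<l$ in $L$ that lie in the same block and satisfy $|L\cap[k,l]|\ge\sqrt d$. Then $H_L\subset E_d$. Define

$$\Omega_L=\{x\in\mathcal X^L:\ s_{kl}(x_k)<s_{kl}(x_l)\text{ for all }(k,l)\in H_L\}.$$

Put $v=\kappa/(2K)$. An *$L$-frame* is a family $f=(f_k)_{k\in L}$ of Borel functions $\mathcal X\to[0,1]$ such that:

- $\sum_kf_k\le1$, and $\int f_k\,d\mu=v$ for each $k\in L$;
- the product $f^\otimes(x)=\prod_{k\in L}f_k(x_k)$ vanishes $\mu^{\otimes L}$-almost everywhere outside $\Omega_L$.

Frames are the candidate systems of cores that agree with the inputs. They depend only on $\kappa$ and on what the rule receives. Empty products equal 1.

> **Aggregation by random frames**
>
> **Input.** The marginal $\mu$ and the functions $s_{kl}$, $(k,l)\in E_d$.
>
> 1. **Choosing labels.** Draw $L$ uniformly among the subsets of $[K]$. If there is no $L$-frame, return a constant function.
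> 2. **Choosing a frame.** Let $\psi$ be the element of least norm in the closed convex hull of $\{f^\otimes: f\text{ an }L\text{-frame}\}$ in $L^2(\mu^{\otimes L})$. Draw $f$ from a finitely supported law on $L$-frames such that $\|\mathbb Ef^\otimes-\psi\|\le\|\psi\|^2/2$. Set $f_k=0$ for $k\notin L$.
> 3. **Scoring.** Use the seed to give $x$ the score $k\in[K]$ with probability $f_k(x)/2+1/(2K)$, and the score 0 with the remaining probability.

The law in step 2 exists because $\psi$ has integral $v^{|L|}$ and is therefore nonzero.

### 4.3 Main result

**Theorem 4.3.** (Square-root law) *Let $c_0=2^{-9}e^{-8}$ and $2\le d\le K$. Under Assumptions 1 and 2, and for AUC-optimal inputs, the procedure above satisfies*
$$\mathbb E\,\mathrm{VUS}(\widehat s)\ge\frac{(c_0\kappa\sqrt d)^K}{K!}\,\mathrm{VUS}^*.\tag{5}$$
*Consequently,*
$$c_0\kappa\sqrt d\le\Gamma_\kappa(E_d)\le\sqrt{ed},$$
*and, for $K-1\le m\le K(K-1)/2$,*
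$$c_0\kappa\sqrt{m/K}\le\max_{|E|=m}\Gamma_\kappa(E)\le\sqrt{2e\,m/K}.$$

For fixed $\kappa$, we obtain $\rho_\kappa(E_2)=e^{O(K)}/K!$ and $\rho_\kappa(E_K)=e^{O(K)}/\sqrt{K!}$, where the $O(K)$ terms are bounded in absolute value by a multiple of $K$. We have not optimized $c_0$, and (5) improves on a random ordering only for very large $d$.

## 5 Conclusion

Under monotone likelihood ratios and without rare classes, the best worst-case gain from $m\ge K-1$ exactly solved class-versus-class problems is of order $\sqrt{m/K}$. Neither a different consensus method nor a different fixed set of pairs can improve this order. For $K\ge12$, even the full set of pairs guarantees no advantage over chance in concordance. A uniform guarantee of near-optimal ranking must therefore rest on stronger assumptions, or on information beyond the marginal and AUC-optimal pairwise rankers. We leave open the sharp constant in the square-root law, the correct dependence on $\kappa$, and whether an efficient rule attains the optimal order.

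## Appendix - Technical Proofs

### Proof of Theorem 3.2

Let $\alpha=(m/K+1/2)^{-1/2}\le1$. Take independent variables $\xi_{k,i}\sim\mathrm{Bernoulli}(\alpha)$ for $k,i\in[K]$, and $U_{kl,i}$ uniform on $(0,1)$ for $(k,l)\in E$ and $i\in[K]$. Set

$$s_{kl}(I_i)=\xi_{l,i}-\xi_{k,i}+U_{kl,i}.$$

Let $\mathcal F$ be the random set of all permutations that satisfy the inequalities (3) for these functions.

Fix $\pi$. The event $A=\{\xi_{k,\pi(k)}=1\text{ for all }k\}$ has probability $\alpha^K$. On $A$,

$$s_{kl}(I_{\pi(l)})-s_{kl}(I_{\pi(k)})=2-\xi_{k,\pi(l)}-\xi_{l,\pi(k)}+U_{kl,\pi(l)}-U_{kl,\pi(k)}.$$

The right side is positive unless both Bernoulli variables equal 1 and $U_{kl,\pi(l)}\le U_{kl,\pi(k)}$. This has probability $\alpha^2/2$. Different pairs $(k,l)$ involve disjoint sets of variables, none of which appears in $A$. Since $1-\alpha^2/2=(1+K/(2m))^{-1}$, we get

$$\mathbb P\{\pi\in\mathcal F\}\ge\alpha^K\Big(1+\frac K{2m}\Big)^{-m}\ge\alpha^Ke^{-K/2}.$$

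Some realization thus has $|\mathcal F|\ge K!\,\alpha^Ke^{-K/2}$. The bound on the gain follows from (4). ∎

### Proof of Proposition 3.3

*Lower bound.* Let $\widehat s(x,u)=\arctan s_{12}(x)$ for $u<1/2$, and $\widehat s(x,u)=4+\arctan s_{23}(x)$ otherwise. The seed thus sends each observation to a lower or an upper group.

With probability $1/8$, $X_1$ and $X_2$ go to the lower group and $X_3$ to the upper group. The ranking is then correct with probability $\mathrm{AUC}^*_{12}$. With probability $1/8$, only $X_1$ goes to the lower group, and the ranking is then correct with probability $\mathrm{AUC}^*_{23}$. Each optimal AUC is at least $\mathrm{VUS}^*$, so $\mathrm{VUS}(\widehat s)\ge\mathrm{VUS}^*/4$.

*Upper bound.* Take equiprobable classes, with $F_2$ uniform on $[2/3,1)$. Cut $[0,2/3)$ into $2n$ equal intervals. For a set $A$ of $n$ of them, let $F_1$ be uniform on their union, and $F_3$ uniform on the union of the others. For every $A$, both assumptions hold, $\mu$ is uniform and $\mathrm{VUS}^*=1$. The inputs $s_{12}=\mathbb I_{[2/3,1)}$ and $s_{23}=-s_{12}$ have AUC 1.

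Fix a randomized $s$, and condition on $X_2$, its seed and its tie-breaking variable. Let $t_i$ be the conditional probability that an independent uniform point of the $i$-th interval is ranked below $X_2$. Then

$$\mathrm{VUS}(s)=n^{-2}\,\mathbb E\sum_{i\in A,\,j\notin A}t_i(1-t_j).$$

The average of this quantity over $A$ is

$$\frac{\mathbb E\sum_{i\ne j}t_i(1-t_j)}{2n(2n-1)}\le\frac{\mathbb E\big[(\sum_it_i)(2n-\sum_it_i)\big]}{2n(2n-1)}\le\frac n{4n-2}.$$

The rule's output does not depend on $A$, so $\rho_\kappa(E_2)\le n/(4n-2)$. Let $n\to\infty$. ∎

### Proof of Theorem 3.4

*Construction.* Let $h=\lfloor K/2\rfloor\ge6$ and $r=K-h\in\{h,h+1\}$. Name the cells $b_1,\dots,b_h,c_1,\dots,c_r$. Define a permutation of $[h]$ without fixed points by

$$\sigma=\begin{cases}(1\ 2)(3\ 4)\cdots(h-1\ \ h)&\text{if $h$ is even},\\(1\ 2)\cdots(h-4\ \ h-3)(h-2\ \ h-1\ \ h)&\text{if $h$ is odd}.\end{cases}$$

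Indices of $b$ and arguments of $\sigma$ are read modulo $h$, and indices of $c$ modulo $r$. Define four words of length $h$ and two words of length $r$ by their $k$-th letters:

$$B_1(k)=b_k,\quad B_2(k)=b_{\sigma(k)},\quad B_3(k)=b_{\sigma(k+2)},\quad B_4(k)=b_{k+2},$$
$$C(k)=c_k,\quad C'(k)=c_{k+1}.$$

Write $\overline W$ for the word $W$ read backwards. The four permutations are the concatenations

$$\pi_1=B_1\overline C,\qquad\pi_2=C\,\overline{B_2},\qquad\pi_3=B_3\overline{C'},\qquad\pi_4=C'\,\overline{B_4}.$$

*Any two cells appear in each order exactly twice.* This is immediate for two $c$-cells, and for a $b$-cell and a $c$-cell. Split the $b$-cells into the groups $\{b_1,b_2\}$ and $\{b_3,\dots,b_h\}$. Both $B_1$ and $B_2$ begin with the first group, and moving that group to the end gives $B_4$ and $B_3$ respectively.

Two cells of the same group therefore have opposite orders in $B_1$ and $\overline{B_4}$, and also in $\overline{B_2}$ and $B_3$. For cells of different groups, the first group comes first in $B_1$ and $\overline{B_4}$, and last in $\overline{B_2}$ and $B_3$.

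For any $s$, the AUCs attached to the two orders of a pair of cells add up to 1. Each pair of cells thus contributes 2 to $\binom K2\sum_i\mathrm{CI}_{P_{\pi_i}}(s)$. This proves the identity in the theorem. It remains to prove compatibility.

*Neither map $k\mapsto\sigma^{\pm1}(k+2)$ has a cycle of length two.* For either sign, the displacements $\sigma^{\pm1}(i)-i$, $i\in[h]$, have absolute value 1, except at most one of absolute value 2. A 2-cycle would give $4+\delta+\delta'\equiv0\pmod h$ for the displacements $\delta,\delta'$ at two distinct points. Since $1\le4+\delta+\delta'\le7$, this is impossible for $h\ge8$. For $h=6$, both maps are $(1\,4\,5\,2\,3\,6)$. For $h=7$, they are $(1\,4\,7)(2\,3\,6)(5)$ and $(1\,4\,5\,6\,2\,3\,7)$.

*Each graph $D_{kl}$, $k<l$, is acyclic.* There are three cases.

*Case 1: $l\le r$.* The permutations $\pi_2,\pi_4$ give the arcs $c_k\to c_l$ and $c_{k+1}\to c_{l+1}$, which are not opposite since $r>2$. The other two arcs start at $b$-cells. No arc leads from a $c$-cell to a $b$-cell, so a cycle would consist of two opposite arcs between $b$-cells. This would require $l\le h$, $k=\sigma(l+2)$ and $l=\sigma(k+2)$, which was just excluded.

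*Case 2: $k>h$.* Put $i=K+1-k$ and $j=K+1-l$. The permutations $\pi_1,\pi_3$ give $c_i\to c_j$ and $c_{i+1}\to c_{j+1}$, which are not opposite. The other two arcs end at $b$-cells. A cycle would again consist of two opposite arcs between $b$-cells. This would require $i\le h$, $i=\sigma^{-1}(j+2)$ and $j=\sigma^{-1}(i+2)$, which was also excluded.

*Case 3: $k\le h$ and $l>r$.* Put $j=K+1-l\in[h]$. The arcs are

$$b_k\to c_j,\qquad c_k\to b_{\sigma(j)},\qquad b_{\sigma(k+2)}\to c_{j+1},\qquad c_{k+1}\to b_{j+2}.$$

A cycle must enter and leave a $c$-cell, so $j-k\equiv0$, $1$ or $-1\pmod r$. These possibilities exclude each other. Since $j,k\in[h]$, each implies the same congruence modulo $h$.

- If $j=k$, the two-step paths through $c$-cells lead from $b_k$ to $b_{\sigma(k)}$, and from $b_{\sigma(k+2)}$ to $b_{k+2}$. Neither is closed, since $\sigma$ has no fixed point. They do not form a cycle together, since $b_{k+2}\ne b_k$.
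- If $j\equiv k+1$, the only such path leads from $b_k$ to $b_{k+3}$. It is not closed, since $h>3$.
- If $j\equiv k-1$, the only such path leads from $b_{\sigma(k+2)}$ to $b_{\sigma(k-1)}$. It is not closed, for the same reason.

The family is therefore $E_K$-compatible, and every rule has expected concordance index at most $1/2$ under one of the four distributions. A constant score attains $1/2$. ∎

### Proof of Proposition 3.5

Let $(Z,Z')$ be a standard Gaussian pair with correlation $\tau\in(0,1)$, and let $N$ be the standard normal distribution function. Let $T_\pi$ translate each $I_k$ onto $I_{\pi(k)}$. Set

$$X=T_\pi(N(Z)),\qquad Y=\lceil KN(Z')\rceil.$$

Both variables are uniform, and $Z$ is a function of $X$. At the point corresponding to $Z=z$,

$$\phi_k=\int_{J_k}\gamma(t-\tau z)\,dt>0,$$

where $\gamma$ is the centered normal density of variance $1-\tau^2$ and $J_1<\dots<J_K$ are intervals. The single point $T_\pi(0)$ may be assigned $z=0$. For $z<z'$ and $t<t'$, we have

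$$\gamma(t-\tau z)\gamma(t'-\tau z')>\gamma(t'-\tau z)\gamma(t-\tau z').$$

Integrating over $J_k\times J_l$ gives property 2.

As $\tau\to1$, $F_k(I_{\pi(k)})\to1$. The density of $F_k$ is at most $K$, so $F_k$ converges in total variation to the uniform law on $I_{\pi(k)}$. The product of the $F_k$ then converges in total variation too, which gives property 3 for $\tau$ close to 1. ∎

### Proof of Proposition 4.1

Let $M_k=\sup_x\phi_k(x)\in(0,1]$ and $\ell_k=\log(M_k/\phi_k)\in[0,\infty]$. We use the convention $0\cdot\infty=0$.

*Step 1: a bound on the optimal VUS.* Let $w_s(x_1,\dots,x_K)$ be the probability that $s$ ranks $x_1,\dots,x_K$ in this order. Its values over the $K!$ permutations of the arguments add up to 1, so $\int w_s\,d\lambda^{\otimes K}=K^K/K!\le e^K$. Since $\mathrm{VUS}(s)=\int w_s\prod_k\phi_k(x_k)\,d\lambda^{\otimes K}$, we obtain

$$\mathrm{VUS}^*\le e^K\prod_kM_k.\tag{6}$$

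*Step 2: the densities are typically close to their suprema.* Fix $x$, and put $S_k=\sum_{i\le k}\phi_i(x)$, with $S_0=0$.

If $s^*(y)\le s^*(x)$, then (1) gives $\phi_k(y)\phi_i(x)\le\phi_i(y)\phi_k(x)$ for $i\le k$. Summing over these $i$ gives $\phi_k(y)S_k\le\phi_k(x)$. If $s^*(y)\ge s^*(x)$, the same inequality holds for $i\ge k$, and summing gives $\phi_k(y)(1-S_{k-1})\le\phi_k(x)$. Hence

$$M_k\min(S_k,1-S_{k-1})\le\phi_k(x).$$

It follows that $\ell_k(x)\le-\log\min(t,1-t)$ for all $t\in(S_{k-1},S_k)$. This interval has length $\phi_k(x)$, so

$$\sum_k\phi_k(x)\ell_k(x)\le-\int_0^1\log\min(t,1-t)\,dt=\log(2e).\tag{7}$$

*Step 3: sorting the classes.* We use the classical exchange argument behind rearrangement inequalities; see [Lor53]. Let $\mathcal Q$ be the set of $q\in L^2(\lambda)^K$ such that

$$q_k\ge0,\qquad\sum_kq_k=1,\qquad\int q_k\,d\lambda=1,\qquad\sum_k\int q_k\ell_k\,d\lambda\le K\log(2e).$$

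By (7), $\mathcal Q$ contains $(\phi_k)_k$. It is bounded and convex, and it is closed by Fatou's lemma. It is therefore weakly compact, and some $q\in\mathcal Q$ maximizes $\sum_kk\int q_k\arctan(s^*)\,d\lambda$.

We claim that, for $k<l$, the essential supremum of $s^*$ on $\{q_k>0\}$ is at most its essential infimum on $\{q_l>0\}$. Otherwise there are $t\in\mathbb R$ and functions

$$0\le\alpha\le q_k\mathbb I\{s^*>t\},\qquad0\le\beta\le q_l\mathbb I\{s^*<t\}$$

with the same positive integral. By (1), $\ell_k(x)+\ell_l(x')\le\ell_l(x)+\ell_k(x')$ whenever $s^*(x)\le s^*(x')$. Integrating against $\beta(x)\alpha(x')$ gives

$$\int(\beta\ell_k+\alpha\ell_l)\,d\lambda\le\int(\beta\ell_l+\alpha\ell_k)\,d\lambda<\infty.$$

Replacing $q_k$ by $q_k-\alpha+\beta$ and $q_l$ by $q_l-\beta+\alpha$ thus gives another element of $\mathcal Q$. It increases the objective by $(l-k)\int(\alpha-\beta)\arctan(s^*)\,d\lambda>0$, a contradiction.

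After setting the $q_k$ to zero on a null set, we have everywhere $q_k\ge0$, $\sum_kq_k\le1$ and

$$k<l,\quad q_k(x)q_l(x')>0\quad\Longrightarrow\quad s^*(x)\le s^*(x').\tag{8}$$

*Step 4: the cores.* Put $\delta_k=\int q_k\ell_k\,d\lambda$ and $a_k=M_ke^{-2\delta_k}$. By Markov's inequality, $q_k\mathbb I\{\ell_k\le2\delta_k\}$ has integral at least $1/2$; the integral is 1 if $\delta_k=0$. Let $g_k$ be this function, multiplied by a constant at most 1 so that its integral is exactly $1/2$.

Property 1 holds by construction. Since $\sum_k\delta_k\le K\log(2e)$, we have $\prod_kM_k\le(2e)^{2K}\prod_ka_k$. Together with (6), this gives property 2.

*Step 5: ties.* Let $k<l$ and $g_k(x)g_l(x')>0$. By (8) and (1), $\Delta_{kl}(x,x')\ge0$. Suppose that equality holds, so that

$$\phi_l(x)\phi_k(x')=\phi_k(x)\phi_l(x')>0.\tag{9}$$

We show that $a_k+\dots+a_l\le1$.

Fix $j\in\{k,\dots,l\}$. Choose $y$ with $g_j(y)>0$, taking $y=x$ if $j=k$ and $y=x'$ if $j=l$. By (8), $s^*(x)\le s^*(y)\le s^*(x')$. Put $t=\phi_k(y)/\phi_k(x)$ and $t'=\phi_l(y)/\phi_l(x)$. Applied to $(x,y)$, inequality (1) gives

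$$t\,\phi_i(x)\le\phi_i(y)\le t'\phi_i(x)\qquad(k\le i\le l).$$

Applied to $(y,x')$ and combined with (9), it gives $t'\le t$. Hence $\phi_i(y)=t\phi_i(x)$ for $k\le i\le l$.

Let $S=\sum_{i=k}^l\phi_i(x)>0$. Since $\sum_i\phi_i(y)=1$, we have $t\le1/S$, and so $a_j\le\phi_j(y)\le\phi_j(x)/S$. Summing over $j$ gives $a_k+\dots+a_l\le1$, which proves property 3. ∎

### Proof of Lemma 4.2

Identify a permutation $\pi$ with its set of entries $\{(k,\pi(k)):k\in[n]\}$. Let $J$ be the graph on $[n]^2$ in which two distinct entries are adjacent if no member of $\mathcal F$ contains both. Every member of $\mathcal F$ is an independent set of $J$. Put $T=4n\sqrt d$.

*Large sets contain a vertex of large degree.* Let $U\subset[n]^2$ have size $u\ge T$. Let $n_i$ be the number of $k$ with $(k,i)\in U$. For an edge $\{k,l\}$ of $H$, let $r_{kl}$ be the number of $i$ such that $(k,i)$ and $(l,i)$ are both in $U$. By the hypothesis on $H$ and the Cauchy–Schwarz inequality,

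$$R:=\sum_{\{k,l\}\in H}r_{kl}\ge\frac12\sum_in_i(n_i-2\sqrt d)\ge\frac12\Big(\frac{u^2}n-2\sqrt d\,u\Big)\ge\frac{u^2}{4n}\ge n^2.$$

Since $H$ has at most $n^2/2$ edges,

$$\sum_{\{k,l\}\in H}\binom{r_{kl}}2\ge\frac12\Big(\frac{2R^2}{n^2}-R\Big)\ge\frac{R^2}{2n^2}\ge\frac{u^4}{32n^4}.$$

The left side counts the rectangles $\{k,l\}\times\{i,j\}\subset U$ with $\{k,l\}\in H$ and $i\ne j$. Since $\mathcal F$ is $H$-reverse-free, at least one diagonal of each is an edge of $J$. A diagonal determines its rectangle. The induced graph $J[U]$ therefore has a vertex of degree at least $u^3/(16n^4)$.

*Encoding.* Given $\pi\in\mathcal F$, start with $U=[n]^2$ and repeat the following until $U$ is empty. Take a vertex of maximum degree in $J[U]$, breaking ties by a fixed order. If it is not in $\pi$, delete it. If it is in $\pi$, record the current size $|U|$, then delete the vertex and its neighbors.

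Since $\pi$ is independent, exactly $n$ sizes $u_1>\dots>u_n\ge1$ are recorded. They determine $\pi$: one can replay the process, and the selected vertex belongs to $\pi$ exactly when the current size is a recorded one.

If $j<n$ and $u_j\ge T$, then $u_{j+1}\le u_j\big(1-u_j^2/(16n^4)\big)$. The inequality $(1-z)^{-2}\ge1+2z$ on $[0,1)$ gives

$$u_{j+1}^{-2}\ge u_j^{-2}+\frac1{8n^4}.$$

Also $u_1^{-2}\ge n^{-4}$. Thus $u_j\ge T$ implies $u_j^2\le8n^4/j\le T^2n/j$. The bound $u_j^2\le T^2n/j$ holds trivially when $u_j<T$.

*Counting the codes.* Let $w(u)=\min(1,T^2/u^2)$. We have just shown that $w(u_j)\ge j/n$ for all $j$. Moreover, $\sum_{u\ge1}w(u)\le\int_0^\infty w=2T$. Hence

$$|\mathcal F|\,\frac{n!}{n^n}\le\sum_{u_1>\dots>u_n\ge1}\ \prod_jw(u_j)\le\frac{(2T)^n}{n!}.$$

Using $n!\ge(n/e)^n$, we conclude that $|\mathcal F|/n!\le(2Te^3/n^2)^n=(8e^3\sqrt d/n)^n$. ∎

### Proof of Theorem 4.3

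*Step 1: the set $\Omega_L$ is small.* Fix $L$ and put $\theta_L=\mu^{\otimes L}(\Omega_L)$. Consider a block containing $n\ge1$ labels of $L$, and let $H$ be the restriction of $H_L$ to these labels. For each such label $k$, fewer than $\sqrt d$ labels $l\ge k$ of $L$ satisfy $|L\cap[k,l]|<\sqrt d$, and likewise for $l\le k$. So $H$ meets the hypothesis of Lemma 4.2.

For any $n$ points $(x_k)$ indexed by these labels, consider the permutations $\pi$ such that $s_{kl}(x_{\pi(k)})<s_{kl}(x_{\pi(l)})$ for all $(k,l)\in H$. They form an $H$-reverse-free family. Now draw the points independently from $\mu$. By exchangeability and Lemma 4.2, the identity belongs to this family with probability at most

$$\Big(\frac{8e^3}{\sqrt d}\Big)^n\Big(\frac dn\Big)^n\le\Big(\frac{8e^3}{\sqrt d}\Big)^ne^{d/e}.$$

Different blocks involve independent coordinates, and there are at most $2K/d$ blocks. Therefore

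$$\theta_L\le e^K\big(8e^3/\sqrt d\big)^{|L|}.\tag{10}$$

*Step 2: the random frame overlaps every frame.* Suppose that $L$-frames exist. The function $\psi$ has integral $v^{|L|}$ and vanishes almost everywhere outside $\Omega_L$. By the Cauchy–Schwarz inequality, $\theta_L>0$ and $\|\psi\|^2\ge v^{2|L|}/\theta_L$.

Let $\tilde g$ be any $L$-frame. Since $\psi$ has least norm in a convex set containing $\tilde g^\otimes$, we have $\langle\psi,\tilde g^\otimes\rangle\ge\|\psi\|^2$. Also $\|\tilde g^\otimes\|\le1$. Conditionally on $L$, the frame $f$ drawn by the rule thus satisfies

$$\mathbb E\prod_{k\in L}\int f_k\tilde g_k\,d\mu=\langle\mathbb Ef^\otimes,\tilde g^\otimes\rangle\ge\frac{\|\psi\|^2}2\ge\frac{v^{2|L|}}{2\theta_L}.\tag{11}$$

*Step 3: the true distribution supplies a frame.* Take $a_k$ and $g_k$ from Proposition 4.1, and let

$$L=\{k:a_k>1/\sqrt d\}.$$

By Assumption 2, $(\kappa/K)\,d\lambda/d\mu$ has a version with values in $[0,1]$. For $k\in L$, set $\tilde g_k=g_k\cdot(\kappa/K)\,d\lambda/d\mu$. Then $\sum_k\tilde g_k\le1$ and $\int\tilde g_k\,d\mu=v$.

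If $(k,l)\in H_L$, the interval $[k,l]$ contains at least $\sqrt d$ labels of $L$, so $a_k+\dots+a_l>1$. By property 3 of Proposition 4.1 and by (2), $\tilde g^\otimes$ vanishes almost everywhere outside $\Omega_L$. Hence $\tilde g$ is an $L$-frame. Property 1 gives the inequality of measures

$$F_k\ge a_kg_k\lambda=\frac{a_k}{2v}\,\tilde g_k\,\mu\qquad(k\in L).\tag{12}$$

*Step 4: the VUS of the output.* The rule draws this particular $L$ with probability $2^{-K}$. The ranking is correct if each $X_k$ receives the score $k$. Given $L$ and $f$, by (12), this has probability at least

$$\prod_{k\notin L}\frac1{2K}\ \prod_{k\in L}\frac{a_k}{4v}\int f_k\tilde g_k\,d\mu.$$

Taking expectations and using (11) and (10), we find

$$\mathbb E\,\mathrm{VUS}(\widehat s)\ge\frac{(2e)^{-K}}2\prod_{k\notin L}\frac1{2K}\ \prod_{k\in L}\frac{a_k\kappa\sqrt d}{64e^3K}.$$

For $k\notin L$ we have $a_k\sqrt d\le1$, so $1/(2K)\ge a_k\kappa\sqrt d/(64e^3K)$. By property 2 of Proposition 4.1,

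$$\mathbb E\,\mathrm{VUS}(\widehat s)\ge\frac12\Big(\frac{\kappa\sqrt d}{128e^4K}\Big)^K\prod_ka_k\ge\frac12\Big(\frac{\kappa\sqrt d}{512e^7K}\Big)^K\mathrm{VUS}^*.$$

Finally, $K!\ge2(K/e)^K$ gives $1/(2K^K)\ge e^{-K}/K!$. This proves (5).

*Step 5: the gains.* Inequality (5) gives $\Gamma_\kappa(E_d)\ge c_0\kappa\sqrt d$. Since $K/2\le|E_d|\le K(d-1)$, Theorem 3.2 gives $\Gamma_\kappa(E_d)\le\sqrt{ed}$.

Now let $K-1\le m\le K(K-1)/2$. The upper bound on $\max_{|E|=m}\Gamma_\kappa(E)$ follows from Theorem 3.2, since $m/K\ge1/2$. For the lower bound, take $d=\max(2,\lfloor m/K\rfloor+1)$. Then $m/K\le d\le K$ and $|E_d|\le m$. Any set of $m$ pairs that contains $E_d$ has gain at least $c_0\kappa\sqrt{m/K}$. ∎
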